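# Testing all scalar diffusions against small Lévy jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar process is observed at $n$ equally spaced times in a fixed interval. We ask whether jumps no larger than the Brownian increments can be told apart from an irregular local volatility. We construct a test whose rejection probability tends to zero uniformly over all time-homogeneous regular diffusions, with no condition on their coefficients. The alternatives are jump-diffusions with bounded drift, Lipschitz volatility bounded away from zero and infinity, and Lévy jumps satisfying a uniform activity bound of order $r<2$. The power tends to one when a truncated third or fourth cumulant of the standardized jump part exceeds $n^{-1/2}\log^{15}n$. For jumps of size at most $n^{-1/2}$, the order $n^{-1/2}$ cannot be improved even if the null hypothesis is a single Brownian motion. The proof rests on a rigidity theorem: when the transition law of a diffusion is close to a Gaussian one, its spatially averaged departure from normality is of second order.

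## 1 Introduction

We consider discrete observations of the model
$$dX_t=a_t\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion and $J$ is a pure jump Lévy process. The function $\sigma$ and the process $J$ offer competing explanations for skewed and fat-tailed increments. We ask how far the data can decide between them when the explanation without jumps is allowed to be any diffusion at all.

The question is central in interest rate modelling. Johannes (2004) argues for jumps by showing that fitted diffusions produce too little kurtosis, and Bandi and Nguyen (2003) identify the jump part from higher conditional moments. Mancini and Renò (2011), whose preliminary version is the starting point of this work, remove the increments above a threshold and then estimate $\sigma$ in the manner of Florens-Zmirou (1993). With $n$ observations the threshold must exceed $\sqrt{\log n/n}$. Smaller jumps therefore stay in the reconstructed continuous path, where they may be mistaken for features of $\sigma$.

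For Itô semimartingales, tests for jumps are given by Barndorff-Nielsen and Shephard (2006), Lee and Mykland (2008) and Aït-Sahalia and Jacod (2009). Ma and Feng (2026) also study dense local alternatives. The levels of these tests rely on the volatility being nearly constant over neighbouring increments.

For Lévy processes, Reiss (2013) studies testing problems, and Jacod and Reiss (2014) show how small jumps limit the estimation of the volatility. Carpentier, Duval and Mariucci (2021) show that the third and fourth cumulants decide whether small jumps can be distinguished from a Brownian motion.

For general Markov models, Florens, Renault and Touzi (1998) and Aït-Sahalia (2002) derive restrictions that a transition law must satisfy if it comes from a reversible process or a diffusion. They do not determine how weak a jump component can be detected.

Here the null hypothesis contains every regular diffusion, and its coefficients may depend on $n$. The volatility may oscillate on the scale of one increment, the drift may be singular, and there may be sticky points. Such processes can approximate a continuous-time random walk on a lattice (Stone, 1963). So even increments that look independent and non-Gaussian are not, by themselves, evidence of jumps.

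We show that this generality costs at most a power of $\log n$ in the detection of small jumps. The alternatives have bounded drift, a Lipschitz and uniformly elliptic bounded volatility, and a jump activity bounded below 2. For example, let $J$ have jumps of size $n^{-\beta}$ at rate $n^{\alpha}$, with $\beta\ge1/2$ and $\alpha<2\beta$. Our test detects them if

- $\alpha>4\beta-3/2$, when their signs are symmetric;
- $\alpha>3\beta-1$, when they all have the same sign.

Under the reverse strict inequalities, and with constant coefficients, no test distinguishes the process from a Brownian motion. Thus sufficiently frequent jumps of size almost $n^{-3/4}$, or almost $n^{-1}$ in the one-sided case, cannot be explained by any time-homogeneous diffusion.

The reason is Theorem 3.1. A small jump component changes the average skewness and kurtosis at first order, while a small perturbation of a diffusion, however rough, changes them only at second order. The proof uses the spectral link between the transition operator and the generator, familiar from Hansen, Scheinkman and Touzi (1998) and Gobet, Hoffmann and Reiss (2004). It also uses the classical second-order accuracy of Rayleigh quotients.

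## 2 Assumptions and preliminary results

We observe $X_{i/n}$, $i=0,\dots,n$, with $X_0$ deterministic. We work with
$$Z_t=\sqrt n\,(X_{t/n}-X_0),$$
so that the data are $Z_0=0,Z_1,\dots,Z_n$.

**Definition 2.1** $\mathcal D$ is the class of regular diffusions. These are the time-homogeneous strong Markov processes on an interval, with continuous paths and infinite lifetime, which from any interior point reach any other point with positive probability.

End points may be absorbing, reflecting or sticky. If $X\in\mathcal D$ then $Z\in\mathcal D$. The null hypothesis is $X\in\mathcal D$, and the next assumption concerns only the alternatives.

**Assumption 2.2** $X$ solves (1.1), where $J$ is the sum of its jumps larger than one and the compensated sum of the others, with Lévy measure $\nu$. The triple $(a,\sigma,\nu)$ may depend on $n$, but for fixed $A\ge1$ and $r\in[1,2)$:

- $a$ is progressively measurable and $|a_t|\le A$;
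- $A^{-1}\le\sigma^2\le A$, and $\sigma$ is Lipschitz with constant $A$;
- $\int(|z|^r\wedge1)\,\nu(dz)\le A$.

The strength of the jumps is measured by
$$\kappa_n=\sqrt n\,\Big|\int_{|z|\le n^{-1/2}}z^3\,\nu(dz)\Big|+n\int(z^4\wedge n^{-2})\,\nu(dz).\tag{2.1}$$
The two terms are truncated third and fourth cumulants of $\sqrt nJ_{1/n}$.

We adopt the following notation.

- $P(x,dy)$ is the law of $Z_1$ started from $x$, and $F(x,z)=P(x,(-\infty,z])$. The chain is *monotone* if $F(x,z)$ is nonincreasing in $x$.
- $T_y$ is the hitting time of $y$, and $\Phi_v$ is the distribution function of $N(0,v)$.
- $\chi\ge0$ is a fixed smooth function supported in $[-1,1]$, with $\int\chi^2=1$.
- $\mathcal K\varphi(k)=\varphi(2k)-\varphi(k)^3\varphi(-k)$. This vanishes when $\varphi$ is any Gaussian characteristic function; it is the equation behind the Kac–Bernstein characterization (Kac, 1939).
- $c$ and $C$ are positive constants depending only on $A$ and $\chi$, and also on $r$ under the alternatives. They never depend on the diffusion in $\mathcal D$.

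We recall some classical facts.

**Proposition 2.3** (Itô and McKean, 1965; Rogers and Williams, 1987, Ch. V; Chen and Fukushima, 2012) *Let $Z\in\mathcal D$ have scale function $s$ and speed measure $m$, normalized so that the generator is $\frac{d}{dm}\frac{d}{ds}$.*

*a) Every transition kernel $P_t$ is monotone.*

*b) After absorbing end points are removed, $(P_t)$ is a symmetric contraction semigroup on $L^2(m)$. In particular $\langle f,P_tf\rangle$ is nonincreasing in $t$.*

*c) In the interior, the occupation measure has a density $L_t^y$ with respect to $m$, and $L_t^y$ has finite mean. For interior points $y<y'$ and $f=(s\vee s(y))\wedge s(y')$, the process $f(Z_t)-L_t^y+L_t^{y'}$ is a martingale.*

*d) Let $I$ be a compact interval in the interior. The diffusion with the same $s$ and $m$, reflected at the ends of $I$, has the same law as $Z$ until it reaches them. Its Dirichlet form is $\mathcal E(f)=\int_I|df/ds|^2ds$, defined for all $f$ absolutely continuous with respect to $s$ for which the integral is finite. Its generator has eigenvalues $-\mu_j$, with $0=\mu_0<\mu_1<\cdots$, and an orthonormal basis of continuous eigenfunctions $f_j$.*

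The next standard identity expresses the fact that the generator is a local operator.

**Lemma 2.4** *In the setting of d), let $\eta$ be a complex measure on $I$ of total mass zero. Then*
$$\|\eta\|_{-1}^2:=\sum_{j\ge1}\frac{|\eta(f_j)|^2}{\mu_j}=\int_I\big|\eta((-\infty,z])\big|^2\,ds(z).$$

*Proof.* The functions $\mu_j^{-1/2}\,df_j/ds$, $j\ge1$, are orthonormal in $L^2(ds)$. They are complete, since a primitive of a function orthogonal to all of them is orthogonal to every $f_j$, $j\ge1$, and hence constant. Now $\eta(f_j)=-\int\eta((-\infty,z])\,df_j(z)$, and Parseval's identity applies. ∎

For a function $h$ we write $\|h\|_{-1}$ in place of $\|h\,dm\|_{-1}$.

## 3 Nonparametric detection of the jump component

### 3.1 The case of no jumps

Fix an integer $R$ and numbers $\Lambda\ge1$ and $v>0$. Set $\varepsilon(x,z)=F(x,z)-\Phi_v(z-x)$ and
$$B(v)=\sup_{U,z}\Big|\int_U\varepsilon(x,z)\,dx\Big|,\qquad D(v)=\frac1R\int_{-2R}^{2R}\int_{-\Lambda}^{\Lambda}\varepsilon(x,x+u)^2\,du\,dx,$$
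$$\varphi(k)=\frac1R\int\chi(x/R)^2\,E_x\,e^{ik(Z_2-Z_1)}\,dx.\tag{3.1}$$
The supremum is over real $z$ and intervals $U\subset[-5R,5R]$ of length at most one. The following is the rigidity theorem.

**Theorem 3.1** *Let $Z\in\mathcal D$ and $v\in[1/(2A),2A]$. Assume that*

- *$[-5R,5R]$ lies in the interior of the state space;*
- *$R$ exceeds a constant $R_0(A,\chi)$, and $\log^2R\le\Lambda\le\sqrt R$;*
- *$B(v)\le1/(R\Lambda)$.*

*Then for all $k\in[1/2,1]$*
$$|\mathcal K\varphi(k)|\le C\Lambda\big(D(v)+R^{-2}\big).\tag{3.2}$$

For a Lévy process with small jumps of strength $\kappa$, both $B$ and $\mathcal K\varphi$ are of order $\kappa$, while $D$ is of order $\kappa^2$. So (3.2) fails when $R$ is a little smaller than $1/\kappa$.

*Proof.* **Step 1. Tails.** Compare $F(x,z)$ with its averages over the intervals of length $R^{-1/2}$ on either side of $x$. Monotonicity gives $|\varepsilon(x,z)|\le CR^{-1/2}$ for $|x|\le5R-1$. Hence $P(x,U)\ge c_0>0$ for every unit interval $U$ within distance 2 of such an $x$.

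Take $U=[y-1,y]$ and $t\le1$. By Proposition 2.3 a) and b),
$$P_y(Z_t\ge y-1)\ge\frac{\langle1_U,P_t1_U\rangle}{m(U)}\ge\frac{\langle1_U,P1_U\rangle}{m(U)}\ge c_0 .$$
The strong Markov property yields $c_0P_{y-d}(T_y\le1)\le P_{y-d}(Z_1\ge y-1)$. The right side is at most $c_0/2$ for a large constant $d$. The same holds for downward moves. Since paths are continuous, we can iterate over consecutive intervals of length $d$ and obtain
$$P_x(T_y\le1)\le Ce^{-c|x-y|},\qquad x,y\in[-5R,5R].\tag{3.3}$$

In particular $|\varepsilon(x,z)|\le Ce^{-c|x-z|}$ there. Let $V\subset[-5R,5R]$ be an interval, let $|z|\le5R$, and let $g$ have supremum and Lipschitz constant at most $C$. Then
$$\Big|\int_Vg(x)\,\varepsilon(x,z)\,dx\Big|\le C/R.\tag{3.4}$$
Indeed, each of the $O(\Lambda)$ unit intervals near $z$ contributes $O(B(v))$, by integration by parts. The rest contributes $O(e^{-c\Lambda})$.

**Step 2. Scale and speed.** Put $\lambda(y)=\int_{-5R}^{5R}E_xL_1^y\,dx$. By Proposition 2.3 c),
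$$\lambda(y')-\lambda(y)=\int_y^{y'}\int_{-5R}^{5R}\big(F(x,z)-1_{\{x\le z\}}\big)\,dx\,ds(z).$$
For $|z|\le4R+1$ the inner integral is $O(1/R)$, by (3.4) and the symmetry of $\Phi_v$.

Next take $y'=y+1$ and $x\in[y-1,y]$, and stop the same martingale at $T_{y+1}$. This gives $E_xL_1^y\ge c_0\,(s(y+1)-s(y))$, so $s(y+1)-s(y)\le\lambda(y)/c_0$. It follows that $|\lambda(y')/\lambda(y)-1|\le C/R$ for $y\le y'\le y+1$.

Multiplying $s$ and dividing $m$ by the same constant, we may therefore suppose that $c\le\lambda\le C$ on $I=[-4R,4R]$. For an interval $U\subset I$, (3.3) gives
$$\int_U\lambda\,dm=\int_0^1\int_{-5R}^{5R}P_t(x,U)\,dx\,dt=|U|+O(1).$$
Consequently, for some constant $d_1$,
$$\int_Uds+m(U)\le C\ \text{ if }|U|\le1,\qquad m(U)\ge c\ \text{ if }|U|\ge d_1.\tag{3.5}$$

**Step 3. An observable version of the speed measure.** Replace $Z$ by the diffusion reflected at the ends of $I$, and keep the notation. From $|x|\le3R$ the two processes can be coupled to agree on $[0,2]$, except with probability $Ce^{-cR}$. So $\varphi$ and $D$ change by $O(R^{-2})$, and (3.4) still holds for $V\subset[-3R,3R]$ and $z\in I$.

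The bound (3.3) also persists on $I$. To go from $x$ to $y$, the process must reach the midpoint and then leave the interval between $x$ and $y$. Reflection plays no role during the second stage.

Let $\pi$ have density 1 on $[-2R,2R]$ and 0 outside $[-3R,3R]$, with linear interpolation in between. Set $\theta=\pi P$. By (3.4) and the Lipschitz bound on this density,
$$|\theta(V)-\pi(V)|\le C/R\quad\text{for every interval }V\subset I.\tag{3.6}$$
Since $\mu e^{-\mu}\le1-e^{-\mu}$, Lemma 2.4 and (3.5) give
$$\sum_j\mu_je^{-2\mu_j}\pi(f_j)^2\le\|\theta-\pi\|_{-1}^2\le C/R .$$
Thus $\theta=\ell\,m$ for a continuous $\ell\ge0$ with $\mathcal E(\ell)\le C/R$.

Let $\gamma_j$ be $1/R$ plus the variation of $\ell$ on $[j,j+1]\subset I$. By Cauchy–Schwarz, (3.5) and (3.6),
$$\sum_j\gamma_j^2\le C/R,\qquad\sum_j\gamma_j\le C,\qquad c\le\ell\le C\ \text{ on }[-2R,2R].\tag{3.7}$$
Put $\vartheta(z)=\theta([-4R,z])-\pi([-4R,0])$, and let $\zeta$ be its generalized inverse. The map $\zeta$ carries Lebesgue measure to $\theta$. Moreover $|\zeta(t)-t|\le C/R$ when $|\zeta(t)|\le2R$.

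From now on $k\in[1/2,2]$, and we write
$$\psi=vk^2/2,\qquad p=e^{-\psi},\qquad\phi_x=E_xe^{ik(Z_1-x)},\qquad\Theta=\Lambda\,(RD(v)+1/R).$$
Let $d(x)=\int|\varepsilon(x,z)|\,dz$. Then $|\phi_x-p|\le k\,d(x)$. Monotonicity gives
$$d(\zeta(t))\le d(t-C/R)+d(t+C/R)+2C/R,$$
and (3.3) gives $d(x)^2\le C\Lambda\int_{-\Lambda}^\Lambda\varepsilon(x,x+u)^2du+CR^{-2}$. Integrating in $t$,
$$\int_{|x|\le3R/2}|\phi_x-p|^2\,\theta(dx)\le C\Theta.\tag{3.8}$$

**Step 4. The real part.** Set $\omega(x)=\chi(x/R)\sqrt{\ell(x)}$, $h_0(x)=\omega(x)e^{ikx}$ and $Q(f)=\langle f,(P-p)f\rangle$. Norms are those of $L^2(m)$.

We have $|\omega(y)-\omega(x)|\le C|y-x|/R+C|\ell(y)-\ell(x)|$. Using (3.3), (3.5) and $\langle\ell,(1-P)\ell\rangle\le\mathcal E(\ell)$, we get
$$\iint(\omega(y)-\omega(x))^2\,m(dx)P(x,dy)\le C/R .$$
The measure $m(dx)P(x,dy)$ is symmetric, and $2\omega(x)\omega(y)=\omega(x)^2+\omega(y)^2-(\omega(y)-\omega(x))^2$. Together with (3.8), this yields
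$$Q(h_0)=\int\chi(x/R)^2(\operatorname{Re}\phi_x-p)\,\theta(dx)+O(1/R),\qquad\|(P-p)h_0\|^2\le C\Theta.\tag{3.9}$$

We now approximate $h_0$ by a function whose norm $\|\cdot\|_{-1}$ is explicit. Let $\tilde\ell$ be the convolution of $\ell$ with a smooth probability density on $[-1,1]$, and put
$$w(t)=\chi(t/R)\,\tilde\ell(t)^{-1/2},\qquad H(t)=w(t)e^{ikt}/(ik).$$
By (3.7), $\int w'^2\le C/R$, and $H$, $H'$, $H''$ are bounded. Define $h$ by $\int_{x\le z}h\,dm=H(\vartheta(z))$. Explicitly, $h(x)$ is $\ell(x)$ times the mean of $H'$ over $[\vartheta(x-),\vartheta(x)]$. Note that $\int h\,dm=0$.

On $[j,j+1]$ we have $|h-h_0|\le C\sum_{|i-j|\le2}\gamma_i$, so $\|h-h_0\|^2\le C/R$. Put $g=(P-p)h$. Since $P$ is self-adjoint,
$$Q(h)=Q(h_0)+O(\Theta),\qquad\|g\|^2\le C\Theta.\tag{3.10}$$
Furthermore,
$$\|h\|_{-1}^2=\frac1{k^2}\int w(\vartheta)^2\,ds,\qquad\|h\|^2=\int w(t)^2\ell(\zeta(t))\,dt+O(1/R).\tag{3.11}$$
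The first identity is Lemma 2.4. For the second, use $|H'|^2=w^2+w'^2/k^2$. Averaging $H'$ over a jump of $\vartheta$, whose length is $O(1/R)$, lowers its mean square by $O(R^{-2})$. Neither integral in (3.11) depends on $k$.

We claim that $\|g\|_{-1}^2\le C/R$. By symmetry,
$$\int_{x\le z}g\,dm=\int F(x,z)h(x)\,m(dx)-pH(\vartheta(z)).$$
The measure $h\,dm-H'\,dx$ gives mass $O(1/R)$ to every interval, and $F(\cdot,z)$ is monotone. So we may replace $h\,dm$ by $H'\,dx$ at a cost $O(1/R)$. By (3.4) we may then replace $F(x,z)$ by $\Phi_v(z-x)$ at the same cost. With $G\sim N(0,v)$, this gives
$$\Big|\int_{x\le z}g\,dm\Big|\le|EH(z+G)-pH(z)|+C/R\le C\,E|w(z+G)-w(z)|+C/R .$$
By Cauchy–Schwarz and (3.5), the integral of the square of the right side against $ds$ is at most $C\int w'^2+C/R$. Lemma 2.4 proves the claim.

Finally, for all $\mu>0$,
$$\Big|\frac1\mu-\frac1\psi-\frac{e^{-\mu}-p}{p\psi^2}\Big|\le C\,(e^{-\mu}-p)^2\Big(1+\frac1\mu\Big).$$
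Near $\mu=\psi$ this is Taylor's formula, and elsewhere $|e^{-\mu}-p|\ge c$. Take $\mu=\mu_j$, multiply by $|\langle h,f_j\rangle|^2$ and sum:
$$\Big|\,\|h\|_{-1}^2-\frac{\|h\|^2}\psi-\frac{Q(h)}{p\psi^2}\Big|\le C\big(\|g\|^2+\|g\|_{-1}^2\big)\le C\Theta .$$
Combining this with (3.9)–(3.11), we find a real $c_2$, independent of $k$, such that
$$\int\chi(x/R)^2(\operatorname{Re}\phi_x-p)\,\theta(dx)=p\,k^2c_2+O(\Theta).\tag{3.12}$$

**Step 5. The imaginary part.** Because the sine is odd,
$$\Psi(z):=\int_{x\le z}\operatorname{Im}\phi_x\,m(dx)=\iint_{x\le z<y}\sin k(y-x)\,m(dx)P(x,dy).$$
Let $|z|\le R$. In $\ell(z)\Psi(z)$, replacing $\ell(z)m(dx)$ by $\theta(dx)$ costs at most $C\sum_je^{-c|j-z|}\gamma_j$. With $\bar F=1-F$, the integral in $y$ equals
$$\sin k(z-x)\,\bar F(x,z)+\int_z^\infty k\cos k(y-x)\,\bar F(x,y)\,dy .$$

By (3.3) we may restrict to $x\ge z-\Lambda$ and $y\le z+\Lambda$. The first term, and the integrand of the second for each fixed $y$, have total variation $O(1)$ in $x$. So (3.6) lets us replace $\theta(dx)$ by $dx$, and (3.4) lets us replace $F$ by its Gaussian counterpart. The total cost is $O(\Lambda/R)$.

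The Gaussian value is $E[G^+\sin kG]=vkp/2$. Hence
$$\ell(z)\Psi(z)=vkp/2+O\Big(\Lambda/R+\sum_je^{-c|j-z|}\gamma_j\Big).$$
The variation of $\omega^2$ on $[j,j+1]$ is $O(\gamma_j)$. Integrating by parts and using (3.7),
$$\int\chi(x/R)^2\operatorname{Im}\phi_x\,\theta(dx)=-\int\Psi\,d(\omega^2)=p\,k\,c_1+O(\Lambda/R),\tag{3.13}$$
where $c_1=-\frac v2\int\ell^{-1}d(\omega^2)$ does not depend on $k$.

**Step 6. Conclusion.** We may assume $\Theta\le R$, since otherwise (3.2) is trivial. Both $R(\varphi(k)-p)$ and $\int\chi(y/R)^2(\phi_y-p)\,\theta(dy)$ are integrals of $\phi_y-p$ against $\pi(dx)P(x,dy)$. Their weights are $\chi(x/R)^2$ and $\chi(y/R)^2$, which differ by at most $C|y-x|/R$. By Cauchy–Schwarz, (3.3) and (3.8), the two integrals differ by $O(\Theta)$.

Write $\varphi(k)=e^{-vk^2/2}(1+u_k)$. Then (3.8), (3.12) and (3.13) give
$$u_k=(ikc_1+k^2c_2)/R+O(\Theta/R),\qquad|u_k|^2\le C\Theta/R .$$
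For $k\in[1/2,1]$ it follows that
$$\mathcal K\varphi(k)=e^{-2vk^2}(u_{2k}-3u_k-\bar u_k)+O(\Theta/R).$$
The terms in $c_1$ and $c_2$ cancel, which proves (3.2). ∎

We now turn (3.2) into a test. Set
$$\Lambda=\log^2n,\qquad N=\lfloor\sqrt n/\Lambda\rfloor,\qquad x_b=b/N .$$
For $-N^2\le b<N^2$, let $\tau_b<\tau_b'$ be the first two integer times at which $Z$ lies in the bin $[x_b,x_{b+1})$. Let $\Omega_n$ be the event that $\tau_b'\le n-2$ for every $b$. On this event put
$$\xi_b=Z_{\tau_b+1}-x_b,\qquad\xi_b'=Z_{\tau_b'+1}-x_b,\qquad\eta_b=Z_{\tau_b+2}-Z_{\tau_b+1}.$$
Using only two visits to each bin replaces the unknown local time by Lebesgue measure.

For an integer $R\in[\Lambda^2,\sqrt N/\Lambda^2]$, let $y_1,\dots,y_K$ be the multiples of $10R$ in $[-N/2,N/2]$. Denote by $B_j$, $D_j$, $\varphi_j$ the quantities (3.1) centred at $y_j$ instead of 0. We estimate them by
$$\hat B_j(v)=\sup_{U,z}\Big|\frac1N\sum_{x_b\in U}\big(1_{\{x_b+\xi_b\le z\}}-\Phi_v(z-x_b)\big)\Big|,$$
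$$\hat D_j(v)=\frac1{RN}\sum_{|x_b-y_j|\le2R}\int_{-\Lambda}^\Lambda\big(1_{\{\xi_b\le u\}}-\Phi_v(u)\big)\big(1_{\{\xi_b'\le u\}}-\Phi_v(u)\big)\,du,$$
$$\hat\varphi_j(k)=\frac1{RN}\sum_b\chi\Big(\frac{x_b-y_j}R\Big)^2e^{ik\eta_b}.$$
Here $U$ and $z$ range over the same sets as in $B_j$. The pairing of neighbours in $\hat D_j$ is in the spirit of Chatterjee (2021). Local empirical characteristic functions are used for volatility estimation by Jacod and Todorov (2014).

Set
$$\hat S=\frac1K\sum_j\int_{1/2}^1\mathcal K\hat\varphi_j(k)\,dk,$$
and define $S$ in the same way from the $\varphi_j$. Let $\mathcal V=n^{-1}\mathbb Z\cap[1/(2A),2A]$.

**The test** rejects $\mathcal D$ if $\Omega_n$ occurs and, for some $R$ as above and some $v_1,\dots,v_K\in\mathcal V$,
$$\max_j\hat B_j(v_j)\le\frac1{2R\Lambda},\qquad\frac1K\sum_j\hat D_j(v_j)\le\frac1{R^2},\qquad|\hat S|\ge\frac{\Lambda^2}{R^2}.\tag{3.14}$$
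The constant $A$ enters the test only to specify which alternatives it covers.

**Theorem 3.2** *For every $A\ge1$,*
$$\sup_{X\in\mathcal D}P(\text{the test rejects})\le Ce^{-c\log^2n}.$$

*Proof.* We may take $n$ large and, by a union bound, fix $R$. If the state space of $Z$ does not contain $[-N+1,N-1]$, then $\Omega_n$ cannot occur. Assume that it does.

Call $v\in\mathcal V$ *admissible* for $j$ if $B_j(v)\le1/(R\Lambda)$. Since $\sqrt{\Lambda/N}\le1/(R\Lambda^{3/2})$, Lemma 5.1 a) in the appendix shows that the first condition in (3.14) forces every $v_j$ to be admissible, outside an event of probability $Ce^{-c\Lambda}$. So we are done if some $j$ has no admissible value.

Otherwise fix deterministic admissible values $v_j^*$. Taking $U=[y_j,y_j+1]$ and $z=y_j+2$ in the definition of $B_j$ shows that any admissible $v_j$ satisfies $|v_j-v_j^*|\le C/(R\Lambda)$. Lemma 5.1 b) and the second condition in (3.14) then give $K^{-1}\sum_jD_j(v_j)\le CR^{-2}$. Theorem 3.1 yields $|S|\le C\Lambda R^{-2}$.

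It remains to check the hypothesis of Lemma 5.1 c). Let $g(x)=e^{ikx}$ on $[y_j-3R,y_j+3R]$, extended continuously by constants. A monotone kernel does not increase the total variation of a real function. So $P(\bar g\,Pg)$ has variation $O(R)$. By (3.3), it differs from $E_xe^{ik(Z_2-Z_1)}$ by $O(e^{-cR})$ when $|x-y_j|\le R+1$.

Hence $|\hat S|\le C\Lambda R^{-2}+C\Lambda/N<\Lambda^2R^{-2}$, and the third condition in (3.14) fails. ∎

### 3.2 The case of Lévy jumps

**Theorem 3.3** *Let Assumption 2.2 hold, and suppose that $\kappa_n\ge n^{-1/2}\log^{15}n$ for all large $n$. Then the test rejects with probability tending to one.*

By Girsanov's theorem, the models with and without the drift are mutually contiguous, so we take $a=0$. After rescaling $W$,
$$dZ_t=\sigma_n(Z_t)\,dW_t+d\tilde J_t,\qquad\sigma_n(x)=\sigma(X_0+x/\sqrt n),\qquad\tilde J_t=\sqrt nJ_{t/n}.$$
This chain is monotone, because the difference of two solutions driven by the same noise is a multiple of a continuous stochastic exponential.

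Let $\tilde\nu$ be the Lévy measure of $\tilde J$, and let $Ee^{ik\tilde J_1}=e^{\psi_n(k)}$. Put
$$v_n=\int_{|y|\le1}y^2\,\tilde\nu(dy),\qquad a_n=-\int_{1<|y|\le\sqrt n}y\,\tilde\nu(dy).$$
Then
$$\kappa_n=\Big|\int_{|y|\le1}y^3\,d\tilde\nu\Big|+\int(y^4\wedge1)\,d\tilde\nu .$$
Each of $\kappa_n$, $v_n$ and $|a_n|$ is $O(n^{r/2-1})$.

**Lemma 3.4** *Under Assumption 2.2 with $a=0$, for large $n$ and uniformly in $x$:*

*a) $\sup_z|F(x,z)-\Phi_{\sigma_n^2(x)+v_n}(z-x)|\le C(\kappa_n+|a_n|+1/N)$;*

*b) $E_xe^{ik(Z_2-Z_1)}=\exp\big(-\sigma_n^2(x)k^2/2+\psi_n(k)\big)+O(n^{-1/2})$ for $|k|\le2$;*

*c) for each fixed $d$ there is $c_d>0$ such that $P(x,U)\ge c_d/N$ for every interval $U$ of length $1/N$ within distance $d$ of $x$.*

*Proof.* Write $Z_1=x+\sigma_n(x)W_1+\tilde J_1+\rho$. A jump of $\tilde J$ larger than $\sqrt n$ occurs in $[0,1]$ with probability at most $A/n$. Without those jumps, $Z$ is a martingale with bounded variance. So $E_x|\sigma_n(Z_t)-\sigma_n(x)|^2\le C/n$ for $t\le1$, and $E_x|\rho|\le Cn^{-1/2}$. This proves b).

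With probability at least $1-\kappa_n$, no jump of $\tilde J$ in $[0,1]$ exceeds one. Condition on this event. Then $\tilde J_1=a_n+Y$, where $Y$ is the compensated sum of the small jumps and is independent of $W$.

The exponential martingale inequality gives first $\sup_{t\le1}|Z_t-x|\le C\log n$, and then $|\rho|\le Cn^{-1/2}\log^{3/2}n=o(1/N)$, except with probability $n^{-2}$. Statement c) follows by conditioning on $Y$.

The characteristic functions of $Y$ and $N(0,v_n)$ differ at $t$ by at most $\kappa_n(|t|^3+t^4)$. Fourier inversion, with the Gaussian factor $e^{-\sigma_n^2(x)t^2/2}$, gives a). ∎

*Proof of Theorem 3.3.* By Lemma 5.2 in the appendix, $P(\Omega_n)\to1$. Choose
$$R=\Big\lfloor\tfrac12\big(\log^5n/\kappa_n\big)^{1/2}\Big\rfloor .$$
For large $n$ this lies in $[\Lambda^2,\sqrt N/\Lambda^2]$, and $\Lambda^2/R^2=o(\kappa_n)$.

**Step 1. The first two conditions.** Hölder's inequality gives
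$$|a_n|\le\kappa_n^{1-1/r}\big(An^{r/2-1}\big)^{1/r}\le C\kappa_n^{1/2}(n\kappa_n)^{1/2-1/r}.$$
Hence $\kappa_n+|a_n|\le C\kappa_n^{1/2}n^{-c}$. Let $v_j\in\mathcal V$ be nearest to $\sigma_n^2(y_j)+v_n$. By Lemma 3.4 a), for $|x-y_j|\le5R$,
$$\sup_z|F(x,z)-\Phi_{v_j}(z-x)|\le C\big(\kappa_n^{1/2}n^{-c}+1/N+R/\sqrt n\big)=o\big(1/(R\Lambda)\big).$$
So $B_j(v_j)=o(1/(R\Lambda))$ and $D_j(v_j)=o(R^{-2})$, uniformly in $j$. By Lemma 5.1 a) and b), with $v_j^*=v_j$, the first two conditions in (3.14) hold with probability tending to one.

**Step 2. The third condition.** Lemma 3.4 b) verifies the hypothesis of Lemma 5.1 c). Thus $\hat S=S+o_P(\kappa_n)$.

Let $\bar v_j$ be the average of $\sigma_n^2$ with the weight used in $\varphi_j$. Since $\sigma_n^2$ varies by $O(R/\sqrt n)$ over a window, a second-order expansion gives
$$\varphi_j(k)=\exp\big(-\bar v_jk^2/2+\psi_n(k)\big)+O(n^{-1/2}).$$
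The Lévy–Khintchine formula gives
$$\Xi(k):=\psi_n(2k)-3\psi_n(k)-\psi_n(-k)=2\int(1-\cos ky)(1-\cos ky-i\sin ky)\,\tilde\nu(dy).$$
Here $\Xi=O(\kappa_n)$ and $\psi_n=o(1)$. Therefore
$$S=\int_{1/2}^1q(k)\,\Xi(k)\,dk+o(\kappa_n),\qquad q(k)=\frac1K\sum_je^{-2\bar v_jk^2}\in[c,1].$$

Let $\kappa'$ and $\kappa''$ be the first and second terms of (2.1). The real part of the last integral is at least $c\kappa''$. Its imaginary part has modulus at least $c\kappa'-C\kappa''$. Hence $|S|\ge c\kappa_n$, and the third condition holds with probability tending to one. ∎

The next result shows that the rate is optimal up to the logarithm. Closely related bounds are due to Carpentier, Duval and Mariucci (2021). We include a short proof by the moment method of Cai and Low (2011).

**Proposition 3.5** *Let Assumption 2.2 hold with $a=0$ and $\sigma=1$, and let $\nu$ be carried by $[-n^{-1/2},n^{-1/2}]$. Suppose that $\sqrt n\,\kappa_n\to0$. Then the total variation distance between the law of the observations and their law under a Brownian motion of variance $1+v_n$ tends to zero.*

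*Proof.* The increments of $Z$ are independent copies of $W_1+Y$. Let $Y^*\sim N(0,v_n)$. By Bennett's inequality, $P(|Y|>d)\le2(ev_n/d)^d\le n^{-6}$ for a large constant $d$. So we may replace $Y$ by $\bar Y=Y1_{\{|Y|\le d\}}$.

All cumulants of $Y$ of order at least three are bounded in modulus by $\kappa_n$. For complex $t$ with $|t|=j\le\frac12\log n$, this gives $|Ee^{tY}-Ee^{tY^*}|\le C\kappa_ne^j$. Cauchy's estimate then gives $|EY^j-E(Y^*)^j|\le Cj\kappa_n$.

Put $\delta_j=E\bar Y^j-E(Y^*)^j$. For $j\le\frac14\log n$, Cauchy–Schwarz yields $|\delta_j|\le Cj\kappa_n+Cn^{-3}$. For larger $j$ we use $\delta_j^2/j!\le2d^{2j}/j!+2v_n^j$.

The density of $N(0,1+v_n)$ is at least half that of $N(0,1)$. By the Hermite expansion, the $\chi^2$ divergence of $W_1+\bar Y$ from $W_1+Y^*$ is therefore at most $2\sum_j\delta_j^2/j!=o(1/n)$. The claim follows on taking $n$-fold products. ∎

**Remarks.** For jumps of size at most $n^{-1/2}$, the detection boundary is thus given, up to a logarithmic factor, by
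$$n\Big|\int z^3\,\nu(dz)\Big|+n^{3/2}\int z^4\,\nu(dz)\asymp1 .$$
The two examples in the introduction follow by substitution. As another example, take a stable Lévy measure and delete all jumps larger than $n^{-1/2}$. What remains is detected if the index exceeds 1. If the index is below 1, Proposition 3.5 applies.

The Markov structure of the null hypothesis cannot simply be dropped. With $a=0$, constant $\sigma$ and bounded jumps, the increments are independent, centred and square integrable. Each has the law of a function of a Brownian increment. By Itô's representation theorem, some continuous Itô martingale then has exactly the same sampled law.

## 4 Conclusions

Jumps hidden below a threshold can be distinguished from every time-homogeneous scalar diffusion. For jumps of size at most $n^{-1/2}$, under Assumption 2.2, this is possible at the same polynomial rate as when the only competitor is a Brownian motion. An irregular local volatility can produce the same skewness and kurtosis, but only by leaving a much larger trace elsewhere in the transition law.

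The test is meant to establish the detection boundary, and its logarithmic factors make it unsuitable for realistic sample sizes. We do not know whether those factors can be removed. We also make no optimality claim for rare large jumps, for which $\kappa_n$ is not the right measure of strength.

## 5 Appendix

**Lemma 5.1** *Let $(Z_i)$ be a monotone Markov chain on an interval containing $[-N+1,N-1]$. Fix $R$ as in Section 3.1 and deterministic $v_j^*\in\mathcal V$. For large $n$, the following hold on $\Omega_n$, outside an event of probability $Ce^{-c\Lambda}$.*

*a) $|\hat B_j(v)-B_j(v)|\le C\sqrt{\Lambda/N}$ for all $j$ and $v\in\mathcal V$.*

*b) For all choices of $v_j\in\mathcal V$,*
$$\Big|\frac1K\sum_j\big(\hat D_j(v_j)-D_j(v_j)\big)\Big|\le C\Lambda^2/N+C\sqrt{\Lambda/N}\,\max_j|v_j-v_j^*| .$$

*c) Suppose that for $|k|\le2$ the function $x\mapsto E_xe^{ik(Z_2-Z_1)}$ is, on each $[y_j-R-1,y_j+R+1]$, within $C/N$ of a function of variation at most $CR$. Then $|\hat S-S|\le C\Lambda/N$.*

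*Proof.* Each of the families $(\tau_b)$, $(\tau_b+1)$ and $(\tau_b')$ consists of distinct stopping times. Consider a sum of at most $M$ conditionally centred terms attached to one family, each bounded by $t$, where terms not reached by time $n$ are omitted. By Azuma's inequality, its modulus exceeds $t\sqrt{M\Lambda}$ with probability at most $Ce^{-c\Lambda}$. This bound survives a union over polynomially many sums. Note also that $KRN\asymp N^2$.

a) At a cost $O(1/N)$, both suprema can be restricted to unions of bins $U$ and to $z\in N^{-1}\mathbb Z\cap[-2N,2N]$. Replacing $1_{\{x_b+\xi_b\le z\}}$ by its conditional mean $F(Z_{\tau_b},z)$ costs $C\sqrt{\Lambda/N}$. What remains is a Riemann sum of monotone functions, with error $O(1/N)$.

b) Put
$$o_b=\int_{|z-x_b|\le\Lambda+1}\big(F(x_b,z)-F(x_{b+1},z)\big)\,dz\ge0 .$$
For each $z$ the differences telescope, so the $o_b$ belonging to one window sum to $O(R)$.

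In $\hat D_j(v)$, replace $1_{\{\xi_b'\le u\}}$ by $F(Z_{\tau_b'},x_b+u)$, and this by $F(x_b,x_b+u)$. Then treat $1_{\{\xi_b\le u\}}$ in the same way, and finally replace the sum by the integral. The first and third replacements produce martingales, since $\xi_b$ is known at time $\tau_b'$. The others cost $O(o_b+1/N)$ per bin, before the factor $1/(RN)$. Hence
$$\hat D_j(v)=D_j(v)+M_j(v)+O(1/N).$$
Here $M_j(v)$ has $O(RN)$ terms of size $O(\Lambda/(RN))$. The terms of $M_j(v)-M_j(v_j^*)$ have size $O(|v-v_j^*|/(RN))$. Apply Azuma's inequality once to $K^{-1}\sum_jM_j(v_j^*)$, and separately to each $M_j(v)-M_j(v_j^*)$.

c) Condition $e^{ik\eta_b}$ on the past at time $\tau_b+1$ and then at time $\tau_b$. The hypothesis controls the resulting Riemann sum, so
$$\hat\varphi_j(k)=\varphi_j(k)+M_j(k)+O(1/N),$$
where $M_j(k)$ is a sum of two bounded martingales.

For each $k$ we have $|M_j(k)|^2\le C\Lambda/(RN)$, except with probability $Ce^{-c\Lambda}$. By Fubini's theorem and Markov's inequality, $\int_{1/2}^2|M_j(k)|^2dk\le C\Lambda/N$ for all $j$, with the same kind of exception.

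Now expand the polynomial $\mathcal K\hat\varphi_j$ around $\varphi_j$. The higher-order terms contribute $O(\Lambda/N)$. The linear terms have bounded deterministic coefficients. Their average over $j$ and $k$ is therefore $O(\sqrt\Lambda/N)$, by Azuma's inequality. ∎

**Lemma 5.2** *Under Assumption 2.2 with $a=0$, $P(\Omega_n)\to1$.*

*Proof.* Fix a small $\epsilon>0$; the constants below do not depend on it. Choose $\varrho\le1$ with $A\varrho^{2-r}\le\epsilon$. The jumps of $J$ larger than $\varrho$ have bounded intensity, and their compensation is a bounded drift. So for small $t_0\le1/2$, deleting both changes the law of $X$ on $[0,t_0]$ by at most $\epsilon$ in total variation, uniformly in $n$.

We work in this truncated model, up to time $n'=\lfloor nt_0\rfloor$. Then $Z$ is a martingale with increments $G_i+Y_i$. The Brownian integrals $G_i$ are uniformly conditionally sub-Gaussian. The $Y_i$ are independent, identically distributed and centred, with variance at most $\epsilon$.

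For integer $z$, set $\alpha_z(x)=E_x|Z_1-z|-|x-z|$ and $\mathcal A^z=\sum_{i<n'}\alpha_z(Z_i)$. Using Lemma 3.4 c) for the lower bound,
$$c\,1_{\{|x-z|\le1\}}\le\alpha_z(x)\le\bar\alpha(|x-z|),\qquad\bar\alpha(u)=Ce^{-u}+2E(|Y_1|-u/2)^+ .$$
Note that $\int_d^\infty\bar\alpha\le C(e^{-d}+\epsilon)$. Let $V_z$ count the $i<n'$ with $Z_i\in[z,z+1)$. Then $V_z\le C\mathcal A^z$ and $E\mathcal A^z\le E|Z_{n'}|\le C\sqrt{n'}$.

**Step 1.** Let $M$ be the martingale part of $|Z_i|$. Since $|Z_i|\ge0$, we have $\mathcal A^0\ge-\min_{i\le n'}M_i$.

Write $M=\sum\operatorname{sgn}(Z_{i-1})G_i+M'$, with $\operatorname{sgn}0=1$. The increments of $M'$ are centred versions of variables bounded by $|Y_i|+2(|G_i|-|Z_{i-1}|)^+$. Thus $E(M'_{n'})^2\le C(\epsilon n'+\sqrt{n'})$.

The first sum is a time-changed Brownian motion, observed at integer times, whose clock runs at a rate between $1/A$ and $A$. The reflection principle and Doob's inequality give
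$$P\big(\mathcal A^0\ge\epsilon^{1/4}\sqrt{n'}\big)\ge1-C\epsilon^{1/4}-o(1).$$

**Step 2.** For $|z|\le3N$, the function $|x-z|-|x|$ is bounded by $3N$, is 2-Lipschitz, and is constant on each side of $[-3N,3N]$. So $\mathcal A^z-\mathcal A^0=O(N)-M^z$, where $M^z$ is the terminal value of a martingale with increments at most $12N$.

The variables $|Z_i-Z_{i-1}|$ are conditionally dominated in law by a single variable $\bar\xi$ with $E\bar\xi^2\le C$. Summing over unit intervals and using the bound on $EV_z$, we see that the predictable variations of all the $M^z$ are bounded by one variable $\Gamma$ with
$$E\Gamma\le C\sqrt n\;E\big[(\bar\xi\wedge6N)^2(N+\bar\xi)\big]\le CN\sqrt n .$$
Freedman's (1975) inequality gives
$$P(|M^z|\ge t,\ \Gamma\le q)\le2\exp\big(-t^2/(2q+24Nt)\big).$$
Taking $q=n/\log^{3/2}n$ and $t=\sqrt n/\log^{1/8}n$, we obtain $\max_{|z|\le3N}|\mathcal A^z-\mathcal A^0|=o_P(\sqrt n)$.

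**Step 3.** Let $|z|\le N$. The times with $|Z_i|>2N$ contribute to $\mathcal A^z$ at most $\sum_i\bar\alpha(|Z_i|/2)1_{\{|Z_i|>2N\}}$. This bound does not depend on $z$ and has mean at most $C(\epsilon+o(1))\sqrt{n'}$. On the events of Steps 1 and 2, the other times with $|Z_i-z|>d$ contribute at most $C(e^{-d}+\epsilon)\mathcal A^0$.

Take $d$ large and $\epsilon$ small. With probability at least $1-C\epsilon^{1/4}-o(1)$, every integer $|z|\le N$ then has at least $c\epsilon^{1/4}\sqrt{n'}$ observations within distance $d$.

By Lemma 3.4 c), on this event the conditional probabilities of entering any given bin sum to at least $\log^{3/2}n$, for large $n$. A counting process is at most 1 while its compensator exceeds $t$ with probability at most $e^{1-t/2}$. A union bound over the $2N^2$ bins gives $\liminf P(\Omega_n)\ge1-C\epsilon^{1/4}$. Let $\epsilon\to0$. ∎

## References

Aït-Sahalia, Y. (2002). Telling from discrete data whether the underlying continuous-time model is a diffusion. *Journal of Finance* 57, 2075–2112.

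Aït-Sahalia, Y. and J. Jacod (2009). Testing for jumps in a discretely observed process. *Annals of Statistics* 37, 184–222.

Bandi, F. and T. Nguyen (2003). On the functional estimation of jump-diffusion models. *Journal of Econometrics* 116, 293–328.

Barndorff-Nielsen, O. E. and N. Shephard (2006). Econometrics of testing for jumps in financial economics using bipower variation. *Journal of Financial Econometrics* 4, 1–30.

Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Carpentier, A., C. Duval, and E. Mariucci (2021). Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57, 901–939.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116, 2009–2022.

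Chen, Z.-Q. and M. Fukushima (2012). *Symmetric Markov Processes, Time Change, and Boundary Theory*. Princeton University Press.

Florens, J.-P., E. Renault, and N. Touzi (1998). Testing for embeddability by stationary reversible continuous-time Markov processes. *Econometric Theory* 14, 744–769.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability* 30, 790–804.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gobet, E., M. Hoffmann, and M. Reiss (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics* 32, 2223–2253.

Hansen, L. P., J. Scheinkman, and N. Touzi (1998). Spectral methods for identifying scalar diffusions. *Journal of Econometrics* 86, 1–32.

Itô, K. and H. P. McKean (1965). *Diffusion Processes and Their Sample Paths*. Springer.

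Jacod, J. and M. Reiss (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics* 42, 1029–1069.

Johannes, M. (2004). The statistical and economic role of jumps in continuous-time interest rate models. *Journal of Finance* 59, 227–260.

Kac, M. (1939). On a characterization of the normal distribution. *American Journal of Mathematics* 61, 726–728.

Lee, S. and P. Mykland (2008). Jumps in financial markets: a new nonparametric test and jump dynamics. *Review of Financial Studies* 21, 2535–2563.

Ma, H. and L. Feng (2026). Adaptive test for jump. arXiv:2605.20828.

Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *Journal of Econometrics* 160, 77–92.

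Reiss, M. (2013). Testing the characteristics of a Lévy process. *Stochastic Processes and their Applications* 123, 2808–2828.

Rogers, L. C. G. and D. Williams (1987). *Diffusions, Markov Processes, and Martingales*, Volume 2. Wiley.

Stone, C. (1963). Limit theorems for random walks, birth and death processes, and diffusion processes. *Illinois Journal of Mathematics* 7, 638–660.
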